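# Partial Matrix Completion in Almost Square-Root Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kelner, Li, Liu, Sidford and Tian showed that any low-rank $n\times n$ matrix can be completed to high precision on 99% of its rows and columns, in roughly the time needed to check a factorization against all observations. We ask how much of the sample must be read when only one entry of such a completion is wanted.

For every fixed rank and every $\delta>0$, we give an algorithm which, with access to $n^{1+\delta}$ random observations, computes any requested entry of a partial completion in time $n^{1/2+O(\delta)}$. It reaches every inverse polynomial precision with no change in the exponent, and assumes neither incoherence nor a bound on the condition number. The exponent $1/2$ is optimal.

We then show where precision stops being free. Computing an entry exactly requires reading $n^{1-O(\delta)}$ observations, already at rank two. At logarithmic rank, precision $\epsilon$ costs $\min(n,\sqrt n/\epsilon)\cdot n^{\pm O(\delta)}$ for random matrices; we prove both the upper and the lower bound.

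## 1 Introduction

In matrix completion one sees a random set of entries of a low-rank matrix $M\in\mathbb R^{n\times n}$ and wants to know the others. A rank bound does not determine every entry, since the sample may miss an isolated spike. Kelner, Li, Liu, Sidford and Tian [KLLST23] proved that it does determine a submatrix containing 99% of the rows and columns. They call this *partial matrix completion*, and compute it to inverse polynomial precision in time $n^{1+o(1)}r^2$ at rank $r$.

**Verifying a partial completion.** The benchmark in [KLLST23] is verification time, the cost of comparing a factorization with every observation. A *partial* completion can be verified much faster. A rank-$r$ candidate which matches $\mathrm{poly}(r)$ fresh random entries is very likely correct on 99% of the rows and columns (Lemma 1). Verification therefore gives no reason to spend time linear in $n$. The size of the output gives none either, if entries are computed on request.

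**The cost of precision.** Algorithms which read the whole sample converge geometrically, so extra digits are cheap. An algorithm which reads a small part of a sparse sample sees a nearly acyclic pattern, which does not determine the requested entry algebraically. It can average over paths in this pattern, but averaging $K$ paths suggests an error of $K^{-1/2}$. This leads to two questions.

1. Can one entry of a partial completion be computed in sublinear time, to the precision of [KLLST23] and with only a rank bound?
2. How does the number of observations that must be read depend on the precision?

### 1.1 Our results

Each entry is observed independently with probability $d/n$, where $d=n^\delta$ for an arbitrarily small constant $\delta>0$. A *probe* returns the observations in one row or column. We normalize $\|M\|_F\le n$, so the root mean square entry is at most one.

**Bounded rank.** The answer to Question 1 is yes at every fixed rank.

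**Theorem 1** (informal, see Theorem 3). *Fix $r$ and $C$. For any $M$ of rank at most $r$, there is a matrix $X$ of rank at most $r$, each entry of which can be computed from the sample in time $n^{1/2+O(\delta)}$, with the following property. With probability $1-o(1)$, we have $|X_{ij}-M_{ij}|\le n^{-C}$ throughout a submatrix containing a $1-o(1)$ fraction of the rows and columns.*

The time includes all preprocessing, and its exponent does not depend on $C$. For integer matrices with polynomially bounded entries, rescaling and rounding make the completion exact on the submatrix. The algorithm also tolerates noise bounded in Frobenius norm.

**Limits on precision.** The exponent, the nonzero error and the restriction on the rank in Theorem 1 are all needed.

**Theorem 2** (informal, see Theorems 4 and 5). *Estimating one entry requires $n^{1/2-O(\delta)}$ probes at rank one. Computing one entry exactly requires $n^{1-O(\delta)}$ probes at rank two. For random matrices of rank $C_0\log n\le r\le n^{o(1)}$, precision $\epsilon$ (below a small constant) requires $\min(n,\sqrt n/\epsilon)\,n^{-O(\delta)}$ probes, and this is tight up to a factor $n^{O(\delta)}$.*

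Thus precision $n^{-1/2}$ already requires almost linear time at logarithmic rank, whereas precision $n^{-100}$ takes almost square-root time at bounded rank. The table omits factors $n^{O(\delta)}$.

| Source | Matrices | Precision | Time for one entry |
|---|---|---|---|
| [KLLST23] | arbitrary, rank $r$ (partial) | $n^{-C}$ | $nr^2$ |
| Theorems 3, 4 | arbitrary, rank $O(1)$ (partial) | $n^{-C}$ | $\sqrt n$, optimal |
| Theorem 4 | random, rank 2 | exact | at least $n$ |
| Theorems 4, 5 | random, rank $C_0\log n$ to $n^{o(1)}$ | $\epsilon\ge n^{-1/2}$ | $\sqrt n/\epsilon$, optimal |

The hidden constants in Theorem 1 are very large. We do not determine what happens for ranks between constant and logarithmic.

### 1.2 Related work

Gamarnik, Li and Zhang [GLZ17] complete incoherent, well-conditioned matrices of bounded rank in time $O(n\log^2(1/\epsilon))$. Recent work obtains the optimal sample size under incoherence [YCT+26]. These algorithms read the whole sample.

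Király and Theran [KT13] estimate single entries of rank-one matrices from paths of observations. Borgs, Chayes, Shah and Yu [BCSY17] use products along paths in latent variable models of constant rank. They allow constant noise and obtain error about $d^{-1/4}$ at our sampling rate. Our coarse step (Section 3.2) builds on their use of path products.

Our access model is that of local computation algorithms [RTVX11]. In graph clustering, the oracles of [GKL+21] compute spectral inner products to precision $\xi$ in time about $\sqrt n\,\mathrm{poly}(1/\xi)$ when the clusters are well separated. Lower bounds near $\sqrt n$ for related graph problems appear in [GR02, CKK+18], and our rank-one lower bound is the birthday argument of [GR02]. We know of no earlier sublinear-time algorithm for completion at this sampling rate which reaches arbitrary inverse polynomial precision beyond rank one. We also know of no earlier tight tradeoff between probes and precision.

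### 1.3 Overview of approach

**Random paths.** Searching from both ends finds a path of observations from row $i$ to column $j$ in time about $\sqrt n$. The path has constant length, and its interior vertices are uniformly random. It therefore suffices to reach precision $n^{-C}$ using $n^{\delta/4}$ random paths.

**Averaging.** Suppose we can evaluate a low-rank approximation $X$ of $M$. Averaging products along paths estimates an odd power of the clipped residual $M-X$, and we can then take a matrix root. This reduces the error by a factor $\rho$, but evaluates $X$ at $\mathrm{poly}(1/\rho)$ places. Repeating this step alone would cost $\mathrm{poly}(1/\epsilon)$.

**Selecting.** Suppose instead that all rows on a path resemble row $i$ and all columns resemble column $j$. To first order, the residual on this path is a function of the row plus a function of the column. One alternating sum then recovers the residual at $(i,j)$. For paths of length three, this cancellation underlies nearest neighbor estimators [LLSS16, DTT+22].

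Such paths are rare, but *recognizing one requires only a coarse approximation*. The expensive approximation $X$ is evaluated only on the accepted path. Repeated steps of this kind each gain a factor $\rho$ and multiply the cost by a constant. They are available unless the current error is near one of $r$ scales of $M$, so averaging is needed only $O(r)$ times. We define these scales through random minors, which removes any need for incoherence.

**Large rank.** In a random matrix of logarithmic rank, no two rows are alike. We vary the target entry while holding all observed entries fixed. Each independent cycle contributes a bounded amount to the second derivative of the log-density, and $Q$ probes reveal about $Q^2/n$ cycles.

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_{\max}$ for the largest absolute entry, and $A^\dagger$ for the pseudoinverse. The submatrix with rows $I$ and columns $J$ is $A_{I,J}$. Throughout, $\delta\in(0,1/10]$ is fixed, $d=n^\delta$, and $n$ is large.

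**Observation model.** The sample $\Omega$ contains each position independently with probability $d/n$. We view it as a bipartite graph on the rows and columns. Except with probability $n^{-\omega(1)}$, all degrees are at most $2d$.

A sample of rate $Kp$ can be split, entry by entry, into $K$ independent samples of rate $p$ [KLLST23, Lemma 1]. We do this lazily. We count real arithmetic operations, and charge $\mathrm{poly}(m)$ for the SVD of an $m\times m$ matrix.

**Definition 1.** A *completion oracle* answers each query $(i,j)$ with $X_{ij}$, for a matrix $X$ determined by the observations and a read-only random string. It *runs in time $\mathcal T$* if its preprocessing and each query take time at most $\mathcal T$.

**Low-rank matrices.** We use two structural facts.

**Lemma 1.** *Let $D$ have rank at most $k$, and let $|D_{ij}|\le\xi$ for all but $\gamma n^2$ entries. Then $\|D_{S,T}\|_{\max}\le k\xi$ for some $S,T$ with $|S|\ge(1-\sqrt\gamma)n$ and $|T|\ge(1-k\sqrt\gamma)n$.*

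*Proof.* Let $S$ consist of the rows with at most $\sqrt\gamma n$ entries exceeding $\xi$ in absolute value. Among them choose a basis of their span with maximum volume. By Cramer's rule, every row in $S$ is a combination of the basis rows with coefficients in $[-1,1]$. Let $T$ consist of the columns on which all basis rows are bounded by $\xi$. ∎

**Lemma 2.** *Let $B$ be obtained from a matrix of rank at most $k$ by clipping its entries to $[-1,1]$. For $\omega\in(0,1)$, there is $B'$ of rank $O_k(\omega^{-2k})$ with $\|B-B'\|_F\le\omega n$.*

*Proof.* Haussler [Hau95] proved that a class of $[0,1]$-valued functions of pseudo-dimension at most $k$ has an $L_1$ cover of radius $\xi$ and size at most $e(k+1)(2e/\xi)^k$, under any probability measure. A $k$-dimensional space of functions has pseudo-dimension $k$, and composing with a nondecreasing map does not increase it. Apply the theorem to the rows of $(B+1)/2$ with $\xi=\omega^2/4$, and replace each row by its center. ∎

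## 3 Partial completion from random paths

In Sections 3 and 4 we fix $r$ and $C$ and observe $Y=M+N$, where

$$\operatorname{rank}M\le r,\qquad \|M\|_F\le n,\qquad \|N\|_F\le\epsilon n/d,\qquad n^{-C}\le\epsilon\le1. \tag{1}$$

Hidden constants depend only on $r,\delta,C$.

Let $q=\lceil3/(4\delta)\rceil$ and $\ell=2q+1$. This section assumes access to a subroutine $\mathsf{Path}(i,j)$. It draws independent uniform rows $i_1,\dots,i_q$ and columns $j_1,\dots,j_q$. It returns them, along with the entries of $Y$ on the $\ell$ edges of the walk

$$i=i_0,\ j_1,\ i_1,\ \dots,\ j_q,\ i_q,\ j_{q+1}=j.$$

Let $a\in(0,\delta/5]$ be a constant depending only on $r$ and $\delta$, chosen in Section 3.4. Put

$$\rho=n^{-a},\qquad\Lambda=\rho^{-1/4},\qquad\Delta_t=\rho^{t-1}.$$

Let $L=O(1)$ be the least integer with $\Delta_L\le\rho^2\epsilon$. A *schedule* is a nondecreasing sequence $k_0,\dots,k_{L+1}$ in $\{0,\dots,r\}$. For $0\le t\le L$, the *anchors of level $t$* are tuples $I_t,J_t\in[n]^{k_t}$. All their coordinates are independent and uniform.

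**Proposition 1.** *For every schedule, Algorithm 1 defines a random matrix $E_L$, any one entry of which can be evaluated with $O(d^{1/4})$ operations and calls to $\mathsf{Path}$. For the schedule (3), $E_L$ is $L$-accurate in the sense of Definition 2.*

Section 3.1 turns entrywise estimates into low-rank ones. Sections 3.2 and 3.3 give the two ways of improving an estimate, and Section 3.4 combines them.

### 3.1 Scales and anchors

Let $\Theta_k=|\det M_{I,J}|$ for independent uniform $I,J\in[n]^k$. Thus $\Theta_0=1$ and $\Theta_{r+1}=0$. Put $\zeta=\Delta_L^r$.

**Lemma 3.** *There are $\alpha\in[(\log n)^{-O(1)},1/\log n]$ and $D_1,\dots,D_r\ge\zeta$ such that, with $\beta=\alpha^{L+2}$, $D_0=1$ and $D_{r+1}=0$, for all $0\le k\le r+1$,*

$$\Pr[\Theta_k>\Lambda D_k]\le\beta,\qquad\text{and}\qquad\Pr[\Theta_k\ge D_k]\ge\alpha\ \text{ if }D_k>\zeta. \tag{2}$$

*Proof.* Let $g_k(\alpha)$ be the larger of $\zeta$ and $\max\{x:\Pr[\Theta_k\ge x]\ge\alpha\}$. Set $\alpha_0=1/\log n$ and $\alpha_{h+1}=\alpha_h^{L+2}$. Each $g_k(\alpha_h)$ is nondecreasing in $h$, and lies in $[\zeta,n^r]$ because $\|M\|\le n$.

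We have $\zeta\ge n^{-O(1)}$ and $\Lambda=n^{\Omega(1)}$. Hence some $h=O(1)$ satisfies $g_k(\alpha_{h+1})\le\Lambda g_k(\alpha_h)$ for all $1\le k\le r$. Take $\alpha=\alpha_h$ and $D_k=g_k(\alpha)$. ∎

Note that every probability of order $n^{-\Omega(1)}$ is $o(\beta)$. The ratios $s_k=D_k/D_{k-1}$ play the role of singular values. Set $s_0=\infty$, and consider the schedule

$$k_t=\max\{k\le r:\ s_0,s_1,\dots,s_k\ge\Lambda^2\Delta_t\}. \tag{3}$$

Then $s_{k_t}\ge\Lambda^2\Delta_t>s_{k_t+1}$, and $D_{k_t}>\zeta$ for $t\le L$.

Call level $t$ *good* if $|\det M_{I_t,J_t}|\ge D_{k_t}$. Let $\mathcal G_t$ be the event that all levels below $t$ are good. By (2),

$$\Pr[\mathcal G_{L+1}]\ge\alpha^{L+1}. \tag{4}$$

**Definition 2.** A random matrix $E$ is *$t$-accurate* if both of the following hold.

- The anchors of levels at least $t$ are independent of $E$ and the earlier anchors, taken jointly.
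- For an independent uniform pair $(i,j)$, we have $\Pr[\mathcal G_t\text{ and }|E_{ij}-M_{ij}|>\Delta_t]=O(\beta)$.

We use a cross approximation with anchors of nearly maximal volume, following Goreinov and Tyrtyshnikov [GT01]. Write $I=I_t$, $J=J_t$, $W=M_{I,J}$ and $\widehat W=E_{I,J}$. Define

$$\mathsf{Cross}_t(E)=E_{:,J}\widehat W^\dagger E_{I,:},\qquad\hat a_i=E_{i,J}\widehat W^\dagger,\qquad\hat b_j=\widehat W^\dagger E_{I,j}.$$

When level $t$ is good, also define

$$a_i=M_{i,J}W^{-1},\qquad b_j=W^{-1}M_{I,j},\qquad\Xi_{ij}=M_{ij}-a_iWb_j.$$

**Lemma 4.** *Let $E$ be $t$-accurate, $X=\mathsf{Cross}_t(E)$ and $k=k_t$. Let $(i,j)$ be an independent uniform pair. Outside an event of probability $O(\beta)$, the event $\mathcal G_{t+1}$ implies:*

1. *$\|W^{-1}\|=O(\Lambda/s_k)$, $\ \|a_i\|,\|b_j\|=O(\Lambda)$, and $|\Xi_{ij}|\le\Lambda s_{k+1}$.*
2. *$\|\hat a_i-a_i\|,\|\hat b_j-b_j\|=O(\Lambda^2\Delta_t/s_k)$.*
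3. *For vectors $e_i$ not depending on $j$ and $f_j$ not depending on $i$, both of norm $O(\Lambda\Delta_t)$,*
$$X_{ij}-M_{ij}=e_ib_j+a_if_j+O(\Lambda^3\Delta_t^2/s_k+\Lambda s_{k+1}).$$

*In particular, $|X_{ij}-M_{ij}|=O(\Lambda^3\Delta_t)$.*

*Proof.* The entries of $W^{-1}$, $a_i$ and $b_j$, and the number $\Xi_{ij}$, are signed minors divided by $\det W$. These minors have orders $k-1$, $k$, $k$ and $k+1$ respectively, and each has independent uniform indices. Item 1 follows from (2). If $k=0$ then $X=0$ and $\Xi=M$, so we are done.

Otherwise, the $O(1)$ entries of $E$ in use lie at uniform positions independent of $E$ and $\mathcal G_t$. We may therefore assume that each has error at most $\Delta_t$. Then $\|W^{-1}(\widehat W-W)\|=O(1/\Lambda)$, so $\widehat W$ is invertible and $\|\widehat W^{-1}\|=O(\Lambda/s_k)$. The vectors

$$e_i=E_{i,J}-M_{i,J},\qquad e_i'=E_{i,J}-a_i\widehat W,\qquad f_j=E_{I,j}-\widehat Wb_j$$

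have norm $O(\Lambda\Delta_t)$. Item 2 follows from $\hat a_i-a_i=e_i'\widehat W^{-1}$ and $\hat b_j-b_j=\widehat W^{-1}f_j$. Item 3 follows from

$$X_{ij}=E_{i,J}b_j+\hat a_if_j=M_{ij}-\Xi_{ij}+e_ib_j+a_if_j+e_i'\widehat W^{-1}f_j.$$

The last claim uses $s_k\ge\Lambda^2\Delta_t>s_{k+1}$. ∎

We also record the size of the noise. For $t\le L$ we have $\epsilon/d\le\rho^5\epsilon\le\rho^2\Delta_t$. By Markov's inequality, a uniform pair satisfies

$$|N_{ij}|\le\Lambda\rho^2\Delta_t\quad\text{except with probability }\Lambda^{-2}. \tag{5}$$

### 3.2 Averaging over paths

**Lemma 5.** *Let $B\in[-1,1]^{n\times n}$ satisfy $\|B-B'\|_F\le2\omega n$ for some $B'$ of rank at most $K$, where $K\geq 1$ and $\omega\le 1/2$. Given $\mathsf{Path}$ access to $B$, an algorithm $\mathsf{Root}(B,i,j)$ uses $(K/\omega)^{O(\ell)}$ calls and operations. For uniform $(i,j)$, it estimates $B_{ij}$ with mean squared error $O(\omega^2)$.*

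*Proof.* Put $\theta=\omega/\sqrt K$ and $m=\lceil\theta^{-2\ell}\rceil$. Take $x_1=i$ and $y_1=j$, and draw uniform rows $x_2,\dots,x_m$ and columns $y_2,\dots,y_m$. Let

$$B_0=B_{x,y}/m,\qquad G=(B_0B_0^\top)^qB_0.$$

Let $m\widehat G_{uv}$ be the average, over $m$ calls to $\mathsf{Path}(x_u,y_v)$, of the product of the entries along the walk.

Condition on $x_u$ and $y_v$, and let $g$ be the expected value of one such product. Then $m\widehat G_{uv}$ has mean $g$ and variance at most $1/m$. The number $mG_{uv}$ averages the same product over the $m^{2q}$ walks whose interior is chosen from the sampled rows and columns. All but an $O(1/m)$ fraction of these walks use distinct sample indices, so its mean is $g+O(1/m)$. Changing one other sampled row or column changes it by $O(1/m)$, so its variance is $O(1/m)$. Hence $\mathbb E\|\widehat G-G\|_F^2=O(1/m)$.

Let $f$ be the odd function with $f(x)=\min(x^{1/\ell},\theta^{1-\ell}x)$ for $x\ge0$. Apply it to matrices through their singular values. This map is $\theta^{1-\ell}$-Lipschitz in Frobenius norm. To see this, pass to symmetric dilations. For symmetric $P,P'$ with eigenpairs $(\lambda_u,p_u)$ and $(\lambda'_v,p'_v)$,

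$$\|f(P)-f(P')\|_F^2=\sum_{u,v}\big(f(\lambda_u)-f(\lambda'_v)\big)^2\langle p_u,p'_v\rangle^2\le\theta^{2-2\ell}\|P-P'\|_F^2.$$

Therefore $\mathbb E\|f(\widehat G)-f(G)\|_F^2=O(\theta^2)$. If $\sigma_1,\sigma_2,\dots$ are the singular values of $B_0$, then

$$\|f(G)-B_0\|_F^2\le\sum_u\min(\sigma_u,\theta)^2\le K\theta^2+\|(B-B')_{x,y}\|_F^2/m^2.$$

The right side has expectation at most $5\omega^2$. Return $m f(\widehat G)_{11}$. By exchangeability, its mean squared error equals $\mathbb E\|f(\widehat G)-B_0\|_F^2=O(\omega^2)$. ∎

### 3.3 Selecting one path

Call $t<L$ *stable* if $t\ge2$ and $k_{t-2}=k_{t+2}$. For stable $t$, let $u(t)$ be the first stable index $u$ with $k_u=k_t$. Superscripts on $a_i$, $b_j$ and related quantities indicate their level.

> **Algorithm 1.** Set $E_0=0$. For $t=0,\dots,L-1$, let $X_t=\mathsf{Cross}_t(E_t)$ and $R=Y-X_t$. Define each entry of $E_{t+1}$ as follows, using its own independent randomness.
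>
> **If $t$ is not stable (averaging).** Let $\tau=\Delta_t/\rho$, and let $B$ be $R/\tau$ clipped to $[-1,1]$. With $\omega=\rho^3$ and $K=O(\omega^{-4r})$, set
> $$E_{t+1}(i,j)=X_t(i,j)+\tau\,\mathsf{Root}(B,i,j).$$
>
> **If $t$ is stable (selection).** Let $u=u(t)$. Divide $[-\Lambda^2,\Lambda^2]^{k_t}$ into cells by a grid of mesh $\rho^2$, and let its complement be one more cell. Assign each row $i'$ to the cell containing $\hat a^u_{i'}$, and each column $j'$ to the cell containing $\hat b^u_{j'}$.
>
> Call $\mathsf{Path}(i,j)$ until all its rows lie in the cell of $i$ and all its columns lie in the cell of $j$. Then set
> $$E_{t+1}(i,j)=X_t(i,j)+\sum_{h=1}^{q+1}R(i_{h-1},j_h)-\sum_{h=1}^{q}R(i_h,j_h).$$
> If $\lceil\rho^{-(3r+1)\ell}\rceil$ calls all fail, set the entry to zero.

Entries are generated only when needed and are then stored. Thus each $E_t$ behaves as one fixed random matrix.

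**Lemma 6.** *Under schedule (3), if $t$ is stable and $E_h$ is $h$-accurate for all $h\le t$, then $E_{t+1}$ is $(t+1)$-accurate.*

*Proof.* Let $(i,j)$ be an independent uniform pair. There are at most $\rho^{-3r}$ cells. Except with probability $2\rho$, the cells of $i$ and $j$ each contain at least a $\rho^{3r+1}$ fraction of the rows or columns. In that case each call is accepted with probability at least $\rho^{(3r+1)(\ell-1)}$. So the limit on calls is reached with probability $O(\rho)$, and we may analyze the process without it.

Condition on the anchors and on $E_0,\dots,E_t$. Each accepted row is uniform in the cell of the uniform row $i$, and is therefore uniform in $[n]$. The same holds for columns, independently of the rows. So every pair of a row and a column of the accepted walk is uniform and independent of the conditioned data.

We now work on $\mathcal G_{t+1}$ and discard events of total probability $O(\beta)$. We may assume (5), and the conclusions of Lemma 4 at levels $u=u(t)$ and $t$, for all these pairs.

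Let $k=k_t$. Since $k_{u-2}=k=k_{t+2}$,

$$s_k\ge\Lambda^2\Delta_u/\rho^2,\qquad s_{k+1}\le\Lambda^2\rho^2\Delta_t. \tag{6}$$

Let $i'$ be a row of the walk. By Lemma 4 and (6), $\hat a_{i'}^u$ is within $O(\rho^2)$ of $a^u_{i'}$ and lies inside the grid. The same holds for $i$. The two rows share a cell, so $\|a^u_{i'}-a^u_i\|=O(\rho^2)$.

If $u<t$, we transfer this bound to level $t$ using the identity

$$a^t_{i'}-a^t_i=(a^u_{i'}-a^u_i)\,M_{I_u,J_t}(W^t)^{-1}+\big(\Xi^u_{i',J_t}-\Xi^u_{i,J_t}\big)(W^t)^{-1}.$$

By Cramer's rule and (2), we may also assume that the entries of $M_{I_u,J_t}(W^t)^{-1}$ are bounded by $\Lambda$, and that the displayed entries of $\Xi^u$ are bounded by $\Lambda s_{k+1}$. Indeed, each minor involved has independent uniform indices. Hence, whether or not $u<t$,

$$\|a^t_{i'}-a^t_i\|=O(\Lambda\rho^2+\Lambda^2s_{k+1}/s_k)=O(\Lambda\rho^2).$$

Likewise $\|b^t_{j'}-b^t_j\|=O(\Lambda\rho^2)$ for every column $j'$ of the walk. Item 3 of Lemma 4 and (6) now give

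$$(X_t-M)_{i'j'}=e_{i'}b^t_j+a^t_if_{j'}+O(\Lambda^3\rho^2\Delta_t).$$

The main term is a function of $i'$ plus a function of $j'$. Its alternating sum along the walk telescopes to its value at $(i,j)$. Together with (5), this shows

$$E_{t+1}(i,j)=M_{ij}+O(\Lambda^3\rho^2\Delta_t).$$

The error is $O(\rho^{1/4}\Delta_{t+1})$, which is below $\Delta_{t+1}$. Finally, $E_{t+1}$ uses no anchors above level $t$. ∎

### 3.4 Proof of Proposition 1

**Accuracy.** The matrix $E_0=0$ is $0$-accurate, since $\Pr[|M_{ij}|>1/\rho]\le\rho^2$. We proceed by induction. Lemma 6 handles stable indices.

Suppose $t$ is not stable, and condition on $X_t$. The matrix $M-X_t$ has rank at most $2r$, and $\|N\|_F/\tau\le\rho^3n$. Since clipping is a contraction, Lemma 2 shows that $B$ meets the hypothesis of Lemma 5. So $\mathsf{Root}$ has error at most $\rho^2/2$, except with probability $O(\rho^2)$.

By Lemma 4 and (5), on $\mathcal G_{t+1}$ and outside probability $O(\beta)$, we have $|R_{ij}|=O(\Lambda^3\Delta_t)<\tau$. This entry is therefore not clipped, and

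$$|E_{t+1}(i,j)-M_{ij}|\le\tau\rho^2/2+|N_{ij}|\le\Delta_{t+1}.$$

**Cost.** Let $c_t\ge1$ bound the cost of one entry of $E_t$. An entry of $X_t$, or a vector $\hat a^t_i$ or $\hat b^t_j$, costs $O(c_t)$. For some $A=O(r\ell)$ that does not depend on $a$ or $C$,

$$c_{t+1}=O(\rho^{-A}c_t)\ \text{ for averaging},\qquad c_{t+1}=O(c_t+\rho^{-A}c_{u(t)})\ \text{ for selection}.$$

In any schedule, at most $4r+2$ indices are not stable. The stable indices form at most $r+1$ intervals, and $u(t)$ is the first index of the interval containing $t$. A whole interval therefore multiplies the cost by only $O(\rho^{-A})$. Hence $c_L=O(\rho^{-A(5r+3)})$, and it suffices to take $a=\delta/(4A(5r+3))$. ∎

## 4 A completion oracle

We now implement $\mathsf{Path}$ with probes, and find a good schedule and good anchors by verification.

### 4.1 Finding random paths

**Lemma 7.** *Given a sample of rate $d/(2n)$, one can simulate $\lfloor d^{1/3}/2\rfloor$ adaptive calls to $\mathsf{Path}$ within total variation distance $n^{-\Omega(1)}$, in time $O(\sqrt n\,d^{5/2})$.*

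*Proof.* Let $d_0=d^{2/3}$, so that $\sqrt n\le d_0^q\le\sqrt n\,d_0$. Split the sample so that each call has its own independent sample of rate $p_0=d_0/n$. On input $(i,j)$, return a uniformly chosen simple path of length $\ell$ from $i$ to $j$ in that sample.

Conditioned on such a path existing, symmetry makes its interior uniform among tuples of distinct rows and columns avoiding $i$ and $j$. This law is within $O(1/n)$ of the required one.

The expected number of paths is $(1-o(1))d_0^\ell/n=\Omega(d_0)$. Two paths sharing $h$ edges, where $1\le h<\ell$, share at least $h$ interior vertices. Such pairs contribute $O((np_0)^{-h})$ to the ratio of the variance to the squared mean. By Chebyshev's inequality, a call finds no path with probability $O(1/d_0)$. The sum over all calls is $O(d^{-1/3})$.

To list the paths, enumerate the walks of length $q$ from $i$ and of length $q+1$ from $j$, and match their endpoints. When all degrees are at most twice their means, the enumeration and sorting take time $O(d_0^qd\log n)$.

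A walk from $i$ to $j$ that visits $v$ other vertices has at least $v+1$ distinct edges. So the expected number of matches is $O(d_0^\ell/n)=O(d^2)$. The expected total time is $O(\sqrt n\,d^2\log n)$. We abort at the stated limit and apply Markov's inequality. ∎

### 4.2 Main result

**Theorem 3.** *Fix $r$, $C$ and $\delta\in(0,1/10]$, and assume (1). There is a completion oracle running in time $O(\sqrt n\,d^3)$ whose matrix $X$ has rank at most $r$. With probability $1-o(1)$, there are $S,T\subseteq[n]$ of size $(1-o(1))n$ with*

$$\|(X-M)_{S,T}\|_{\max}\le\epsilon.$$

*The $o(1)$ terms are uniform in $M$, $N$ and $\epsilon$.*

*Proof.* Split $\Omega$ into independent samples $\Omega'$ and $\Omega''$ of rate $d/(2n)$.

**Candidates.** A *trial* for a schedule draws anchors and defines a matrix $\widetilde E$ as follows. Its $(i,j)$ entry is obtained by evaluating $E_L(i,j)$ from scratch, with these anchors and its own coins, using Lemma 7 on $\Omega'$. An aborted evaluation returns zero. The trial's candidate is $\mathsf{Cross}_L(\widetilde E)$. It has rank at most $r$, and each entry costs $O(\sqrt n\,d^{5/2})$.

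The entries of $\widetilde E$ are dependent, but Definition 2 concerns only one entry at a time. So, for schedule (3), $\widetilde E$ is $L$-accurate by Proposition 1 and Lemma 7. Note that $\Lambda^3\Delta_L=o(\rho\epsilon)$. By Lemma 4 and (4), conditioned on $\mathcal G_{L+1}$, the expected fraction of entries where the candidate errs by more than $\rho\epsilon$ is

$$O(\beta/\alpha^{L+1})=O(1/\log n).$$

There are $O(1)$ schedules, and $\alpha\ge(\log n)^{-O(1)}$ with an exponent independent of $M$. Run $(\log n)^{O(1)}$ trials for every schedule. With probability $1-o(1)$, some trial for schedule (3) satisfies $\mathcal G_{L+1}$.

This event depends only on the anchors, so the first such trial has the conditional law above. With probability $1-o(1)$, its candidate errs by more than $\rho\epsilon$ on at most a $(\log n)^{-1/2}$ fraction of the entries.

**Verification.** Draw $\lceil\log^3n\rceil$ uniform rows, and one random entry of $\Omega''$ in each. Up to total variation $o(1)$, these positions are independent, uniform, and independent of the candidates. Let $X$ be the candidate that differs from $Y$ by more than $2\rho\epsilon$ at the fewest of these positions.

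At most a $\rho^8$ fraction of the entries of $N$ exceed $\rho\epsilon$ in absolute value. By Hoeffding's inequality and a union bound over the candidates, with probability $1-o(1)$ we have $|X_{ij}-M_{ij}|\le3\rho\epsilon$ on all but an $O((\log n)^{-1/2})$ fraction of the entries. Apply Lemma 1 with $k=2r$, and use $6r\rho\le1$. Preprocessing evaluates only $(\log n)^{O(1)}$ candidate entries, which gives the running time. ∎

## 5 Lower bounds

In this section there is no noise. Each row or column $v$ has an independent random vector $x_v$.

**Theorem 4.** *Fix a position $(i,j)$. Let $\widehat M$ be the output of a randomized adaptive algorithm making at most $Q$ probes, where $1\le Q\le n/d^{23}$.*

1. *If the $x_v$ are uniform signs and $M_{uv}=x_ux_v$, then $\Pr[|\widehat M-M_{ij}|<1]\le\frac12+5d^2Q^2/n+o(1)$.*
2. *If the $x_v$ are standard Gaussian vectors in $\mathbb R^2$ and $M_{uv}=\langle x_u,x_v\rangle$, then $\Pr[\widehat M=M_{ij}]=o(1)$.*
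3. *Let $r\ge C_0\log n$ for a suitable absolute constant $C_0$. If the $x_v$ are uniform unit vectors in $\mathbb R^r$ and $M_{uv}=\sqrt r\langle x_u,x_v\rangle$, then for every $\epsilon>0$,*
$$\Pr[|\widehat M-M_{ij}|\le\epsilon]\le O\big(\epsilon(1+dQ/\sqrt n)\big)+o(1).$$

The bounds also hold for a random position, so they apply to partial completion oracles.

### 5.1 The explored graph

Let $H$ consist of $i$, $j$, the probed vertices, and all edges returned by probes together with their endpoints. Let $H^+$ be $H$ with the edge $e_0=(i,j)$ added. Let $K$ be the dimension of the cycle space of $H^+$.

Call $H$ *admissible* if $e_0\notin H$ and the vertices of $H^+$ have an ordering, beginning with $i,j$, in which:

- every vertex has at most two earlier neighbors, called its *parents*;
- at most $K$ vertices have two parents.

**Lemma 8.** *There is an event $\mathcal E$ of probability $1-o(1)$, depending only on $\Omega$, on which $H$ is admissible. Moreover, $\mathbb E[K\mathbf 1_{\mathcal E}]\le5d^2Q^2/n$.*

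*Proof.* Let $\mathcal E$ be the event that:

- all degrees are at most $2d$;
- the distance from $i$ to $j$ is at least $7$;
- every subgraph on $v\le n/d^{21}$ vertices has at most $1.1v$ edges.

The distance condition fails with probability $O(d^5/n)$. For a given $v$, the last condition fails with probability at most

$$\binom{2n}{v}\binom{\lfloor v^2/4\rfloor}{\lceil1.1v\rceil}\Big(\frac dn\Big)^{\lceil1.1v\rceil}\le\Big(2ed\,(vd/n)^{0.1}\Big)^v\le(2e/d)^v.$$

So $\Pr[\mathcal E]=1-o(1)$. On $\mathcal E$, the graph $H$ has at most $5dQ\le n/d^{21}$ vertices.

Expose $\Omega$ one pair at a time during each probe, regarding $i$ and $j$ as seen from the start. An edge can increase $K$ only if its other endpoint has already been seen. While at most $5dQ$ vertices have been seen, at most $5dQ^2$ such pairs are exposed. Each is present with conditional probability $d/n$. This proves the bound on $K$.

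We build the ordering backwards, by deleting vertices other than $i$ and $j$. If one has degree at most one, delete it. Otherwise, unless only $e_0$ remains, the graph has an end block other than $e_0$, and this block is 2-connected. Let it have $v$ vertices.

If the block avoids $e_0$, then $v\ge4$ and at most $0.2v$ of its vertices have degree above two in the block. If it contains $e_0$, then $v\ge8$ and at most $0.2v+2$ do. In both cases, after also excluding $i$, $j$ and the block's cut vertex, some vertex remains. It has degree two in the whole graph and lies on a cycle. Deleting it reduces the dimension of the cycle space, so this case occurs at most $K$ times. ∎

### 5.2 Proof of Theorem 4

Fix the algorithm's coins and a sample $\Omega$ in $\mathcal E$. For a fixed graph $H$, the entries on $H$ determine whether the algorithm explores exactly $H$, and its output if it does. We may therefore analyze each admissible $H$ separately, with a fixed ordering, and sum.

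**Items 1 and 2.** If $K=0$, then $i$ and $j$ lie in different components of $H$. Negating all signs in the component of $j$ preserves the observations on $H$ and negates $M_{ij}$. With Lemma 8, this proves item 1.

In item 2, the vectors of two parents are almost surely linearly independent. Revealing the vectors in order shows that the entries on $H^+$ have a joint density. So $M_{ij}$ equals any given function of the entries on $H$ with probability zero. Summing over the finitely many $H$ proves item 2.

**Item 3: coordinates.** Let a vertex $w$ have $k\le2$ parents, whose vectors are the columns of $B_w$. Put

$$\Gamma_w=B_w^\top B_w,\qquad y_w=B_w^\top x_w.$$

The coordinates of the $y_w$ are the entries on $H^+$ divided by $\sqrt r$. Write $s=\langle x_i,x_j\rangle$, and write $y_H$ for the remaining coordinates. Given the earlier vectors, $y_w$ has density

$$h_w(y)=c_{r,k}\det(\Gamma_w)^{-1/2}\big(1-y^\top\Gamma_w^{-1}y\big)_+^{(r-k-2)/2}.$$

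Let $\vartheta_w$ be the normalized component of $x_w$ orthogonal to its parents' vectors. Given the earlier vectors, it is uniform on its sphere and independent of $y_w$. Let $\xi_w$ be the first $k$ coordinates of an auxiliary independent uniform unit vector. Define

$$z_w=B_w\Gamma_w^{-1/2}\xi_w+\sqrt{1-\|\xi_w\|^2}\,\vartheta_w.$$

Given the past, $z_w$ is a uniform unit vector independent of $y_w$. With $t_w=B_w^\top z_w$, we recover $x_w$ as

$$x_w=\lambda_wz_w+B_w\Gamma_w^{-1}(y_w-\lambda_wt_w),\qquad\lambda_w=\sqrt{\frac{1-y_w^\top\Gamma_w^{-1}y_w}{1-t_w^\top\Gamma_w^{-1}t_w}}. \tag{7}$$

So all the vectors $x_w$ are functions of $(s,y_H,z)$. The joint density of $(s,y_H,z)$ is $\prod_wh_w(y_w)$, relative to Lebesgue measure for $(s,y_H)$ and uniform measure for $z$.

Fix a small absolute constant $\mu>0$. Call $(y_H,z)$ *spread* if all coordinates of $y_H$, and all inner products of distinct $z_v,z_w$, are at most $\mu$ in absolute value.

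Since $r\ge C_0\log n$, the following holds with probability $1-o(1)$: all inner products of distinct $x_v,x_w$ are at most $\mu/100$ in absolute value, and the first two coordinates of every auxiliary vector have norm at most $\mu/100$. This event does not depend on $H$. On it, $z_w$ equals $(1+O(\mu^2))x_w$ plus a combination of its parents' vectors with coefficients bounded by $\mu/20$. So, for every admissible $H$, the pair $(y_H,z)$ is spread and $|s|\le\mu/2$.

**Item 3: varying the target.** Fix a spread pair $(y_H,z)$, and let $s$ range over the complex disc $|s|\le\mu$. Define the $x_w$ by (7), using bilinear inner products and keeping the diagonal of each $\Gamma_w$ equal to one.

We claim that each $x_w$ is holomorphic in $s$ and has the form

$$x_w=z_w+\sum_{v\le w}c_{wv}z_v,\qquad\sum_v|c_{wv}|\le\tfrac1{10}.$$

Suppose this holds for the parents of $w$. Their expansions do not involve $z_w$, so each coordinate of $t_w$ has modulus at most $1.1\mu$. The off-diagonal entry of $\Gamma_w$, if there is one, has modulus at most $\mu+0.21\le1/4$. Therefore $\Gamma_w^{-1}$ is bounded and $\lambda_w=1+O(\mu^2)$, and both are holomorphic. By (7), $\sum_v|c_{wv}|=O(\mu)\le1/10$. This proves the claim.

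If $w$ has fewer than two parents, then $\Gamma_w$ is constant. So the only factors $h_w(y_w)$ that depend on $s$ belong to $j$ and to the at most $K$ vertices with two parents. Apart from its constant, each has a holomorphic logarithm of modulus $O(r)$ on the disc.

Let $\pi$ be the conditional density of $s$ given $(y_H,z)$. Cauchy's estimate gives

$$|(\log\pi)''(s)|=O(r(K+1))\qquad\text{for real }|s|\le3\mu/4.$$

We finish by shifting in both directions, as in Pfister's proof of the Mermin–Wagner theorem [Pfi81]. Let $b=c/\sqrt{r(K+1)}$ for a small constant $c$. For $|s|\le\mu/2$ and $0\le t\le b$, the first-order terms cancel, so

$$\pi(s+t)+\pi(s-t)\ge2\sqrt{\pi(s+t)\pi(s-t)}\ge\pi(s).$$

Integrating over $t$ gives $\pi(s)\le1/b$.

Success requires $s$ to lie in an interval of length $2\epsilon/\sqrt r$ determined by $y_H$. The part of this interval in $[-\mu/2,\mu/2]$ has conditional probability $O(\epsilon\sqrt{K+1})$. Sum over $H$, average over $\Omega$ and the coins, and apply Jensen's inequality and Lemma 8. ∎

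## 6 A matching algorithm at larger rank

We show that item 3 of Theorem 4 is tight. The algorithm is power iteration followed by alternating least squares with fresh samples [JNS13]. The start is sparse, so the first iterations can be computed forwards and the rest backwards from the query.

**Theorem 5.** *Let $\log n\le\kappa\le n^{o(1)}$. Let $M$ have rank $r\le\kappa$, with $\|M\|_{\max}\le\kappa$ and $\sigma_r(M)\ge n/\kappa$. For $n^{-1/2}\le\epsilon\le1$, there is a completion oracle running in time $O(\sqrt n\,d^4/\epsilon)$ such that $\|X-M\|_F\le\epsilon n$ with probability $1-o(1)$.*

By the matrix Chernoff inequality, the matrices in item 3 meet these hypotheses with probability $1-o(1)$ when $r\le n^{o(1)}$. For $\epsilon<n^{-1/2}$, one can read the whole sample and apply [KLLST23].

*Proof.* Write $\lesssim$ for inequalities up to factors $n^{o(1)}$. Factor $M=U\Sigma V^\top$ with $U^\top U=V^\top V=nI$. Then $\Sigma$, $\Sigma^{-1}$ and the rows of $U$ and $V$ all have norm $\lesssim1$.

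Call $Z\in\mathbb R^{n\times r}$ *$\eta$-close to $U$* if its rows have norm $\lesssim1$ and $\|Z-UA\|_F\lesssim\eta\sqrt n$ for some $A$ with $\|A\|,\|A^{-1}\|\lesssim1$. There will be $O(1)$ iterations. Each uses its own independent sample of rate $d'/n$, where $d'=\Theta(d)$.

**Power iteration.** Choose a tuple $J$ of $\lceil\kappa^6\rceil$ uniform columns and a standard Gaussian matrix $G\in\mathbb R^{|J|\times r}$. The rows of $V$ have norm at most $\kappa^2$, so matrix Chernoff shows that $V_{J,:}$ is well conditioned. Hence $V_{J,:}^\top G$ and its inverse have norm $\lesssim1$ with probability $1-o(1)$. Condition on this.

Let $w_0$ be $n$ times the $n\times r$ matrix obtained by adding the rows of $G$ into positions $J$. Let $P_k$ be $M/n$ for odd $k$ and $M^\top/n$ for even $k$. Define $w_k$ by multiplying $w_{k-1}$ by the sampled version of $P_k$, rescaled by $n/d'$. For odd $k$,

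$$\mathbb Ew_k=U\Sigma^kV_{J,:}^\top G.$$

For even $k\ge2$, the same holds with $V$ in place of $U$.

Given the past, $\xi_k=w_k-P_kw_{k-1}$ has independent rows of mean zero. Since the entries of $P_k$ are bounded by $\kappa/n$,

$$\mathbb E\|\xi_k\|_F^2\lesssim\mathbb E\|w_{k-1}\|_F^2/d,\qquad\mathbb E\|P_{k+1}\xi_k\|_F^2\lesssim\mathbb E\|\xi_k\|_F^2/n.$$

We also have $\|w_0\|_F^2\lesssim n^2$, $\|P_k\|\lesssim1$, and

$$w_k-\mathbb Ew_k=\xi_k+\sum_{h<k}P_k\cdots P_{h+1}\xi_h.$$

By induction, both $\mathbb E\|\xi_k\|_F^2$ and $\mathbb E\|w_k-\mathbb Ew_k\|_F^2$ are $\lesssim n^2/d^k+n/d$.

Let $m$ be the least odd integer with $d^m\ge nd$. Clip the entries of $w_m$ at a known bound $\kappa^{O(m)}$ on the entries of its mean. This does not increase the error. By Markov's inequality, the result is $d^{-1/2}$-close to $U$ with probability $1-o(1)$.

**Least squares.** Suppose $Z$ is $\eta$-close to $U$, with $\eta\le d^{-1/2}$. Let row $j$ of $Z'$ be the least squares fit of the sampled entries in column $j$ of $M$ against the corresponding rows of $Z$. Put

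$$Z^*=M^\top Z(Z^\top Z)^{-1},\qquad R=M-ZZ^{*\top}.$$

Then $Z^\top R=0$ and $\|R\|_F\le\|M-ZA^{-1}\Sigma V^\top\|_F\lesssim\eta n$. Moreover $Z^*=VA'$, where $A'=\Sigma U^\top Z(Z^\top Z)^{-1}$ satisfies $\|A'\|,\|A'^{-1}\|\lesssim1$.

Let $\Omega_j$ be the set of sampled rows in column $j$. Regarding rows as column vectors,

$$Z'_j-Z^*_j=\Big(\sum_{i\in\Omega_j}Z_iZ_i^\top\Big)^{-1}\sum_{i\in\Omega_j}Z_iR_{ij}.$$

By matrix Chernoff, all these inverses have norm $\lesssim1/d$ with probability $1-o(1)$. With the degree bound, this also gives $\|Z'_j\|\lesssim1$.

The last sum has mean zero and second moment $\lesssim(d/n)\|R_{:,j}\|^2$. Thus $\|Z'-Z^*\|_F\lesssim\eta\sqrt{n/d}$ with probability $1-o(1)$. It follows that $Z'$ is $(\eta/\sqrt d)$-close to $V$, and that $\|ZZ'^\top-M\|_F\lesssim\eta n$.

Let $t$ be the least nonnegative integer with $d^t\ge\epsilon^{-2}$. Perform $t+1$ least squares iterations, alternating between $M$ and $M^\top$. The last two iterates give a factorization with error $\lesssim\epsilon n/\sqrt d$, which is below $\epsilon n$.

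**Running time.** There are $m+t+1$ iterations, and $t+1\le m$ because $\epsilon\ge n^{-1/2}$. Put $h=\lceil(m+t+1)/2\rceil\le m$.

Each power iteration enlarges the support by a factor $O(d)$, so we can precompute $w_h$ in time $\lesssim d^h$. A row of any later iterate depends on $O(d)$ rows of the preceding one, so a query takes time $\lesssim d^{m+t+1-h}\le d^h$. Finally, $d^m\le nd^3$ and $d^t\le d/\epsilon^2$ give $d^h\le\sqrt n\,d^3/\epsilon$. ∎
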